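# Precision thresholds for conjugate gradient methods for families of damped least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the floating point solution of

$$(A^TA+\sigma I)x^\sigma=A^Tb,\qquad \sigma\ge 0,$$

by the CGLS method and by its multishift implementation due to van den Eshof and Sleijpen. These methods are believed to avoid the square of the condition number $\kappa$ of the damped least squares problem. Published bounds do not show this: they assume convergence, and they grow with the number of iterations, which can be of order $\kappa$. Let $\varepsilon$ be the accuracy of the vector and matrix operations. With a computable stopping test, and up to powers of $\log(1/\varepsilon)$, we prove the following. If $\varepsilon\kappa^{3/2}$ is small, the method stops after $O(\kappa\log(1/\varepsilon))$ steps. It then satisfies the forward error bound of a backward stable solver, except for a factor $\sqrt\kappa$ in the residual term. In the standard model of floating point arithmetic, neither the exponent $3/2$ nor this factor can be improved, already for $\sigma=0$. If the rounding errors are unbiased, as with stochastic rounding, it suffices that $\varepsilon\kappa$ is small and the factor disappears, with high probability and for all such shifts at once. For $\sigma>0$ the matrix $A$ may be singular.

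**Key words:** CGLS, shifted systems, Tikhonov regularization, finite precision arithmetic, attainable accuracy, stochastic rounding

## 1 Introduction

Tikhonov regularization and the evaluation of the overlap operator in lattice quantum chromodynamics both require the solutions of

$$(A^TA+\sigma I)x^\sigma=A^Tb \tag{1}$$

for many shifts $\sigma\ge0$. Multishift methods obtain all of them from one Krylov subspace [10, 17]. Van den Eshof and Sleijpen [9] observed that the accuracy of earlier implementations can depend on the square of the condition number $\kappa$. They proposed to generate the subspace with the CGLS recurrences of Hestenes and Stiefel [14] (the *Lanczos part*) and to pass to the shifted systems with a differential qd transformation (the *inversion part*). Their aim was to be, for every shift, as accurate as CGLS, which in turn is expected to be as accurate as a backward stable direct method [1].

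The known estimates stop short of this, even for $\sigma=0$. Greenbaum [13] and Björck, Elfving and Strakoš [1] bound the gap between the true and the updated residual after $k$ steps. To obtain an error bound, they assume that the updated residual converges and that the iterates stay of modest size. For a consistent system the resulting relative error is $O(k\varepsilon\kappa)$. The analysis in [9] treats $\sigma=0$ and the limit $\sigma\to\infty$. For $\sigma=0$ it makes similar assumptions and has $k^{3/2}$ in place of $k$. But some problems need a number of steps of order $\kappa$ [5], and for those none of these bounds is better than $\varepsilon\kappa^2$.

The finite precision theory of the Lanczos method [21, 12, 6, 19, 2] also has powers of $k$ in its bounds, and applied to (1) it measures the errors against $\|A\|^2$. Sinha [24] gives a precision that suffices for CG to finish within a number of steps equal to the dimension. Other recent stability results use reorthogonalization [4], or a nearly perfect preconditioner with iterative refinement [7, 8].

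In this paper we determine, up to logarithms, how much precision the recurrences of [9] need. We leave them unchanged, add a stopping test, and assume nothing about the size or convergence of the computed vectors.

- For arbitrary rounding errors the threshold is $\varepsilon\kappa^{3/2}\approx1$. Below it, the method terminates in $O(\kappa\log(1/\varepsilon))$ steps with an error bound in which $k$ does not occur. For consistent systems with $\sigma=0$ the relative error is $O(\varepsilon\kappa\log^3(1/\varepsilon))$. Above it, the standard model allows CGLS to stagnate for any prescribed number of steps on a sufficiently large sparse matrix.
- For unbiased rounding errors it is enough that $\varepsilon\kappa\log^3(1/\varepsilon)$ is small. With high probability, the error for every such shift is then within a factor $O(\log^3(1/\varepsilon))$ of the normwise bound for a backward stable solver.

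Here $\kappa$ always belongs to the shifted problem. We also show, in the normwise error model, that Golub–Kahan bidiagonalization can have a relative error of order $\varepsilon\kappa^{3/2}$ on consistent systems. In that setting the Lanczos part chosen in [9] is the more accurate one.

The proof uses two polynomials in the current vectors that are conserved by exact steps from any starting point. They express local orthogonality, whose importance is known from Paige [21], Strakoš and Tichý [25] and, for CGLS, Papež and Tichý [23]. The convergence proof needs no Chebyshev polynomials. Proofs of that kind are known in exact arithmetic [18].

Section 2 describes the method and the error models, and Section 3 states the results. The Lanczos part is analyzed in Sections 4 and 5 and the shifted systems in Section 6. Section 7 contains the examples that give the lower bounds.

## 2 The multishift CGLS method in computer arithmetic

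Let $A\ne0$ and $b\ne0$ be real, and let all norms be Euclidean. The Lanczos part starts from $z_0=b$, $p_0=r_0=A^Tz_0$, $\phi_0=\|r_0\|^2$, and computes

$$
\begin{aligned}
&c_j=Ap_j,\qquad \alpha_j=\phi_j/\|c_j\|^2,\qquad z_{j+1}=z_j-\alpha_jc_j,\qquad r_{j+1}=A^Tz_{j+1},\\
&\phi_{j+1}=\|r_{j+1}\|^2,\qquad \beta_j=\phi_{j+1}/\phi_j,\qquad p_{j+1}=r_{j+1}+\beta_jp_j .
\end{aligned}\tag{2}
$$

For each shift, the inversion part [9, Algorithm 2] starts from $x_0^\sigma=0$, $p_0^\sigma=r_0$, $t_0^\sigma=\sigma$, $\gamma_0^\sigma=1$, and computes

$$\ell_j^\sigma=1+\alpha_jt_j^\sigma,\qquad t_{j+1}^\sigma=\sigma+(\beta_j/\ell_j^\sigma)t_j^\sigma,\qquad \gamma_{j+1}^\sigma=\gamma_j^\sigma\ell_j^\sigma,\tag{3}$$

$$x_{j+1}^\sigma=x_j^\sigma+(\alpha_j/\gamma_{j+1}^\sigma)p_j^\sigma,\qquad p_{j+1}^\sigma=r_{j+1}+(\beta_j/\ell_j^\sigma)p_j^\sigma.\tag{4}$$

For $\sigma=0$ this is the ordinary CGLS method. From now on these symbols denote computed quantities.

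The *standard model* of floating point arithmetic with unit roundoff $u$ is

$$\mathrm{fl}(a\circ a')=(a\circ a')(1+\theta),\qquad |\theta|\le u.\tag{5}$$

Overflow and underflow are excluded. For the upper bounds we only use the following *normwise model*, with $0<\varepsilon<1/3$:

- A product of $A$ or $A^T$ with $y$ has an error of norm at most $\varepsilon\|A\|\|y\|$.
- An update $y+\alpha y'$ has an error of norm at most $\varepsilon(\|y\|+|\alpha|\|y'\|)$.
- Squared norms and scalar operations have relative error at most $\varepsilon$.

This follows from (5), with $\varepsilon/u$ depending on the lengths of the sums but not on the conditioning or the number of iterations [15].

Let $f_j^r,f_j^p,f_j^c,f_j^z$ be the errors committed in forming $r_j,p_j,c_j,z_{j+1}$. We call the rounding errors *unbiased* if these vectors are random and each has mean zero, conditionally on everything computed before it. Under stochastic rounding every individual rounding error has this property [3]. The entries of the four vectors are sums of such errors, so they have it too.

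Given a tolerance $\tau$, we stop the iteration for the shift $\sigma$ at the first $k$ for which

$$\text{(i)}\ \ \|r_k\|\le\varepsilon^2\gamma_k^\sigma\|A\|\|b\|\qquad\text{or}\qquad\text{(ii)}\ \ \Big(\sum_{j\le k}\|r_j\|^{-2}\Big)^{-1/2}\le\tau\|A\|\|z_k\|.\tag{6}$$

Test (i) concerns the updated residual of the shifted system. Test (ii) is a test of Paige and Saunders [22] with $\|r_k\|$ replaced by its minimal residual counterpart. It costs one norm per step for all shifts together. The tests need not be evaluated accurately. We only use that one of them holds at step $k$ with its right-hand side doubled, and that both fail at earlier steps with their right-hand sides halved.

Put $s=\min_{\|y\|=1}\|Ay\|\ge0$, and assume that $s^2+\sigma>0$. Equation (1) is the normal equation of the least squares problem with matrix $[A;\sqrt\sigma I]$ and right-hand side $[b;0]$. Its smallest singular value, condition number and residual norm are

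$$s_\sigma=\sqrt{s^2+\sigma},\qquad \kappa_\sigma=\frac{\sqrt{\|A\|^2+\sigma}}{s_\sigma},\qquad \zeta_\sigma=\sqrt{\|b-Ax^\sigma\|^2+\sigma\|x^\sigma\|^2}.$$

The first proposition is our yardstick. The second is the only probabilistic tool that we need.

**Proposition 2.1 (Wedin; see [15, Theorem 20.1])** *If the matrix and right-hand side of this least squares problem undergo normwise relative perturbations of size $\varepsilon\le1/(2\kappa_\sigma)$, the solution changes by at most a constant times*

$$\varepsilon\kappa_\sigma\|x^\sigma\|+\varepsilon\kappa_\sigma\zeta_\sigma/s_\sigma.\tag{7}$$

**Proposition 2.2 (Azuma–Hoeffding inequality)** *Let $\xi_1,\xi_2,\dots$ have conditional mean zero given the past, and let $|\xi_i|\le b_i$ with $b_i$ determined by the past. For $y,V>0$, the probability that some $n$ satisfies both $|\sum_{i\le n}\xi_i|\ge y$ and $\sum_{i\le n}b_i^2\le V$ is at most $2e^{-y^2/(2V)}$.*

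Indeed, $\exp(\theta\sum\xi_i-\frac12\theta^2\sum b_i^2)$ is a nonnegative supermartingale by Hoeffding's lemma [16], and one applies the maximal inequality with $\theta=\pm y/V$.

## 3 The precision thresholds

Throughout, $\lambda=\ln(1/\varepsilon)$. We write $a\lesssim a'$ if $a$ is at most an absolute constant times $a'$, and $a\asymp a'$ if also $a'\lesssim a$. No higher order terms are neglected.

**Theorem 3.1** *There are absolute constants $C_1,C_2$ with the following property. Let (2)–(4) be executed in the normwise model with the stopping test (6). Suppose that $\tau\kappa_\sigma\le1/C_1$ and that either*

*(a) $\tau\ge C_1\varepsilon\lambda^3\sqrt{\kappa_\sigma}$, or*

*(b) $\tau\ge C_1\varepsilon\lambda^3$ and the rounding errors are unbiased.*

*Then the iteration for $\sigma$ stops, without breakdown, at a step $k\le C_2\kappa_\sigma\lambda$, and*

$$\|x^\sigma-x_k^\sigma\|\le C_2\Big(\varepsilon\lambda^3\kappa_\sigma\|x^\sigma\|+\tau\,\frac{\|A\|\,\zeta_\sigma}{s_\sigma^2}\Big).\tag{8}$$

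*In case (b) this holds with probability at least $1-\varepsilon$, simultaneously for all shifts with $\tau\kappa_\sigma\le1/C_1$.*

Take $\tau$ as small as is allowed and note that $\|A\|/s_\sigma\le\kappa_\sigma$. Case (b) then requires $\varepsilon\lambda^3\kappa_\sigma\le C_1^{-2}$, and (8) is $O(\lambda^3)$ times (7). Case (a) requires $\varepsilon\lambda^3\kappa_\sigma^{3/2}\le C_1^{-2}$ and has an additional factor $\sqrt{\kappa_\sigma}$ in the second term only. The next theorem shows that no stopping test removes either loss.

**Theorem 3.2** *Let $n\ge8$ and $K\ge1$ be integers, and let $0<u<1$ and $\omega\ge0$ satisfy*

$$u\,\max(\sqrt n/18,\ \omega)\ge 8/n .$$

*There is a least squares problem, with at most twelve nonzeros in each row and column of $A$, such that*

$$\|A\|=18,\qquad\kappa_0\asymp n,\qquad\|x^0\|\asymp n^{3/2},\qquad\zeta_0=\omega,$$

*and an execution of CGLS obeying (5) in which $\|x^0-x_j^0\|\gtrsim\|x^0\|$ for all $j\le K$. This execution also obeys the normwise error bounds with $\varepsilon=u$.*

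With $\omega=0$, CGLS stagnates on a consistent system as soon as $un^{3/2}\ge144$. With $\omega=8/(un)$, which is allowed however small $u$ is, all these iterates have an error $\gtrsim u\kappa_0^{5/2}\zeta_0/\|A\|$. Up to $\lambda^3$, this is the second term of (8) in case (a).

For the overlap operator, Theorem 3.1 gives an error that is linear in the condition number.

**Corollary 3.3** *Let $A$ be symmetric and nonsingular. Let $f(t)=\sum_i\omega_it/(t^2+\sigma_i)$, with $\omega_i>0$ and $\sigma_i\ge0$, differ from $\operatorname{sign}t$ by at most $\chi\le1$ on the spectrum of $A$. Assume unbiased rounding errors, $\tau=C_1\varepsilon\lambda^3$ and $\tau\kappa_0\le1/C_1$. Then, with probability at least $1-\varepsilon$, all shifts stop at steps $k_i\lesssim\kappa_0\lambda$, and*

$$\Big\|\operatorname{sign}(A)b-\sum_i\omega_ix^{\sigma_i}_{k_i}\Big\|\le\big(\chi+O(\varepsilon\lambda^3\kappa_0)\big)\|b\|.$$

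## 4 The Lanczos part

Sections 4–6 prove Theorem 3.1. We fix $\sigma$ and scale the problem so that $\|A\|=\|b\|=1$. We write $x=x^\sigma$, $z=b-Ax$, $\kappa=\kappa_\sigma$ and $\zeta=\zeta_\sigma$. Put

$$\eta=\delta/\lambda^2,\qquad K=\lceil C_0\kappa\lambda\rceil .$$

The absolute constants are chosen in the following order: $\delta$ small, then $C_0$ large, then $C_1$ large. Implied constants do not depend on $C_0$ or $C_1$. They depend on $\delta$ only through the bound for $j\ge J$ in Lemma 5.2, which is never used to choose $\delta$. For large $C_1$ the hypotheses give

$$K\varepsilon\le\eta,\qquad \lambda\varepsilon/\tau\le\eta,\qquad K\varepsilon/\tau\le\eta\kappa.\tag{9}$$

### 4.1 Two conserved quantities

Let $\iota(y)=y/\|y\|^2$, and define

$$m_j=\|r_j\|^{-2},\qquad q_j=m_jp_j,\qquad d_j=\|m_jc_j\|^{-2},\qquad R_j=A^Tz_j,\qquad D_j=Aq_j,$$

with $q_{-1}=0$. Then $\alpha_j=(1+O(\varepsilon))m_jd_j$ and $\beta_j=(1+O(\varepsilon))m_j/m_{j+1}$. The recurrences (2) split into two half steps of the same form:

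$$
\begin{aligned}
q_j&=(1+O(\varepsilon))\,q_{j-1}+\iota(R_j+f_j^r)+m_jf_j^p,\\
z_{j+1}&=z_j-(1+O(\varepsilon))\,\iota(D_j+m_jf_j^c)+f_j^z .
\end{aligned}\tag{10}
$$

For arbitrary vectors $y,q$, put $R=A^Ty$, $D=Aq$ and

$$H_\pm(y,q)=\|R\|^2\|D\|^2\pm R^TA^TD .$$

**Lemma 4.1** *If $R\neq 0$ and $q'=q+\iota(R)+v$, then $y^TAq'-1=y^TAq+R^Tv$ and*

$$H_-(y,q')=H_+(y,q)+(2\|R\|^2D+AR)^TAv+\|R\|^2\|Av\|^2.$$

*If $D\ne0$ and $y'=y-\iota(D)+v$, then $y'^TAq=y^TAq-1+D^Tv$ and*

$$H_+(y',q)=H_-(y,q)+(2\|D\|^2R-A^TD)^TA^Tv+\|D\|^2\|A^Tv\|^2.$$

*Proof.* Substitute $Aq'=D+AR/\|R\|^2+Av$ and $A^Ty'=R-A^TD/\|D\|^2+A^Tv$, respectively, and expand. □

Accordingly, the two *defects* of the state $(z_j,q_{j-1})$ are $z_j^TAq_{j-1}$ and $H_+(z_j,q_{j-1})$. Those of the state $(z_j,q_j)$ are $z_j^TAq_j-1$ and $H_-(z_j,q_j)$. They vanish at $(z_0,q_{-1})$, and an exact half step leaves them unchanged.

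### 4.2 The drift in computer arithmetic

**Lemma 4.2** *The following holds in case (a), and in case (b) on an event of probability at least $1-\varepsilon$ that does not depend on $\sigma$. The method runs without breakdown until it stops or reaches step $K$. Let $k$ be the earlier of these two steps, and put*

$$M_j=\sum_{i\le j}m_i,\qquad L_j=\|z_k\|^2+\sum_{j\le i<k}d_i .$$

*Then, for $j<k$,*

$$\|q_j\|^2=(1+O(\eta))M_j,\qquad \|z_j\|^2=(1+O(\eta))L_j,\qquad L_jM_j\lesssim\tau^{-2},\tag{11}$$

$$m_j\|R_j\|^2,\ \ d_j\|D_j\|^2,\ \ z_j^TD_j\ \text{ are }\ 1+O(\eta),\qquad m_jd_j\gtrsim1,\tag{12}$$

$$\|r_j\|\gtrsim\varepsilon^2,\qquad \ln\frac{M_j}{M_0}\lesssim\lambda,\qquad \sum_{i<k}\Big(\frac{m_i}{M_i}+\frac{d_i}{L_i}\Big)\lesssim\lambda.\tag{13}$$

*Proof.* Call a state *good* if both defects are at most $\eta$ in modulus. In a good state the number $t=\|R\|\|D\|$ satisfies $t^2\le t+\eta$, so that

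$$\|R\|\|D\|\le2.\tag{14}$$

We show by induction over the half steps that all states are good. Let $j<K$, and suppose that the method has not stopped at any step up to and including $j$. Then $M_j\|z_j\|^2\le4\tau^{-2}$ by (6)(ii).

*Consequences of goodness.* Suppose that the states up to $(z_j,q_{j-1})$ are good, and inductively that $\|q_{j-1}\|^2\le2M_{j-1}$. Both $\|f_j^r\|/\|r_j\|$ and $|q_{j-1}^Tf_j^r|$ are $O(\varepsilon/\tau)=O(\eta)$. Hence $m_j\|R_j\|^2=1+O(\eta)$ and $r_j^Tq_{j-1}=O(\eta)$, and (10) gives

$$\|q_j\|^2=\|q_{j-1}\|^2+(1+O(\eta))m_j+O(\varepsilon M_j).$$

Summation and $K\varepsilon\le\eta$ give the first relation in (11).

If $(z_j,q_j)$ is also good, then $\|D_j\|\ge(1-\eta)/\|z_j\|$. So $\|m_jf_j^c\|/\|D_j\|$ and $|m_jz_j^Tf_j^c|$ are $O(\varepsilon\|q_j\|\|z_j\|)=O(\eta)$. In particular $c_j\ne0$. With (14), we obtain (12) and

$$(1+O(\varepsilon))\|z_j\|^2=\|z_{j+1}\|^2+(1+O(\eta))d_j .$$

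Backward recursion gives the rest of (11), with $j+1$ in the role of $k$.

Next, $\gamma_j^\sigma\ge(1-\varepsilon)^{2j}\ge1/2$, so (6)(i) gives $2\|z_j\|\ge\|r_j\|\gtrsim\varepsilon^2$. Thus $1\lesssim M_0\le M_j\lesssim K\varepsilon^{-4}$ and $\varepsilon^4\lesssim L_j\le L_0\lesssim1$. The terms in (13) are at most one. They also satisfy $m_i/M_i\le\ln(M_i/M_{i-1})$ for $i>0$ and $d_i/L_i\le\ln(L_i/L_{i+1})$ for $i<j$. This gives (13).

*The change of the defects.* Put

$$\mu_j=\varepsilon\|z_j\|/\|R_j\|\ge\varepsilon,\qquad \nu_j=\varepsilon\|q_j\|/\|D_j\|,\qquad\nu_{-1}=0 .$$

These numbers are $O(\eta)$. By (14), the error bounds of the model give

$$\|R_j\|\,\|m_jf_j^p\|\lesssim\mu_j+\nu_{j-1},\qquad \|D_j\|\,\|f_j^z\|\lesssim\mu_j .$$

For $\|f\|\le\|y\|/2$ we have $\iota(y+f)=\iota(y)+\iota'(y)f+O(\|f\|^2/\|y\|^3)$, where $\|\iota'(y)\|=\|y\|^{-2}$. Now apply Lemma 4.1 to (10). By (14), the scalar factors $1+O(\varepsilon)$ contribute $O(\varepsilon)$. In the first half step each defect therefore changes by

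$$a^T\iota'(R_j)f_j^r+m_ja^Tf_j^p+O(\varepsilon+\mu_j^2+\nu_{j-1}^2),$$

where $a=R_j$ or $a=A^T(2\|R_j\|^2D_{j-1}+AR_j)$, so that $\|a\|\le5\|R_j\|$. In the second half step it changes by

$$-m_ja^T\iota'(D_j)f_j^c+a^Tf_j^z+O(\varepsilon+\mu_j^2+\nu_j^2),$$

where $a=D_j$ or $a=A(2\|D_j\|^2R_j-A^TD_j)$, so that $\|a\|\le5\|D_j\|$.

For either defect, list the displayed linear terms as $\xi_1,\xi_2,\dots$ in the order of the computation. Define them for the entire run, with value zero if a coefficient is undefined. Each is the inner product of one new error with a vector that is known before this error is made. Let $b_i$ be the norm of that vector times the model's bound on the error. During the induction $b_i\lesssim\mu_j+\nu_{j-1}$ in the first half step and $b_i\lesssim\mu_j+\nu_j$ in the second. By (11)–(13),

$$\sum b_i^2\lesssim\sum(\mu_j^2+\nu_j^2)\lesssim\frac{\varepsilon^2}{\tau^2}\sum\Big(\frac{m_j}{M_j}+\frac{d_j}{L_j}\Big)\lesssim\frac{\lambda\varepsilon^2}{\tau^2}.\tag{15}$$

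For the sums up to a given half step, this uses only the goodness of the states preceding that half step.

*Closing the induction.* In case (a), the Cauchy–Schwarz inequality gives

$$\Big|\sum\xi_i\Big|\lesssim\sqrt{K\lambda}\,\varepsilon/\tau\lesssim\sqrt{C_0}/(C_1\lambda^2).$$

In case (b), apply Proposition 2.2 to both defects, with $V$ the bound in (15) and $y^2=2V\ln(4/\varepsilon)$. Outside one event of probability at most $\varepsilon$, all partial sums for which (15) holds are $\lesssim\lambda\varepsilon/\tau\le1/(C_1\lambda^2)$. This event concerns only the Lanczos part.

In both cases the remainders add up to $O(K\varepsilon+\lambda\varepsilon^2/\tau^2)=O(C_0/(C_1\lambda^2))$. For large $C_1$ the next state is therefore good. □

This lemma is the only place where cases (a) and (b) differ. The rest of the proof is deterministic.

## 5 Bounding the size of the residuals and search directions

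The last residual $r_k$ may consist entirely of rounding errors, so we limit its weight. For the index $k$ only, redefine

$$m_k=1/\max(\|r_k\|^2,\tau^2\|z_k\|^2),\qquad q_k=q_{k-1}+m_kr_k,\qquad M_k=M_{k-1}+m_k,$$

with $M_{-1}=0$, and with $m_k=1$ if $z_k=0$. Then $\|q_k\|^2\lesssim M_k$ and $L_kM_k\lesssim\tau^{-2}$. We write the recurrences as

$$q_j=q_{j-1}+m_jr_j+g_j=q_{j-1}+m_jR_j+\tilde g_j\quad(j\le k),\qquad z_{j+1}=z_j-d_jAq_j+h_j\quad(j<k).\tag{16}$$

The error model, Lemma 4.2 and (9) give

$$\|g_j\|\lesssim\varepsilon\sqrt{M_j},\qquad \|h_j\|\lesssim\varepsilon\big(\sqrt{L_j}+d_j\sqrt{M_j}\big),\qquad \sum_{j\le k}\frac{\|\tilde g_j\|}{\sqrt{M_j}}\lesssim\frac{\lambda\varepsilon}\tau+K\varepsilon\lesssim\eta.\tag{17}$$

Both lemmas of this section come from comparing two identities. If $e_{j+1}=e_j-d_jq_j+v_j$, then telescoping with (16) gives

$$e_j^Tq_j=\sum_{i\le j}\big(m_i(Ae_i)^Tz_i+e_i^T\tilde g_i\big)-\sum_{i<j}\big(d_i\|q_i\|^2-v_i^Tq_i\big).\tag{18}$$

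If $\Lambda_i-\Lambda_{i+1}=d_i$, then summation by parts gives

$$M_j\Lambda_j=\sum_{i\le j}m_i\Lambda_i-\sum_{i<j}d_iM_i.\tag{19}$$

We also use the inequality $\sum_{i\le j}m_i/\sqrt{M_i}\le2\sqrt{M_j}$.

### 5.1 Small shifts

Let $P$ be the orthogonal projector onto the range of $A$.

**Lemma 5.1** *Let $\sigma\le s^2$ and $\Lambda_j=\|Pz_k\|^2+\sum_{j\le i<k}d_i$. Then $M_j\Lambda_j\lesssim\kappa^2$ for $j\le k$, and*

$$\sum_{j<k}d_jM_j\lesssim\lambda\kappa^2,\qquad \sum_{j<k}d_jM_j^{3/2}\lesssim\kappa^2\sqrt{M_k}.$$

*Proof.* Here $A$ has full column rank and $\|A^\dagger\|\lesssim\kappa$. Put $E_j=\|Pz_j\|$, $Y=\max_{j\le k}E_j\sqrt{M_j}$ and $Z=Y^2+\kappa^2$. For $j<k$, (12) gives

$$\|Pz_j-d_jD_j\|^2=E_j^2-(1+O(\eta))d_j .$$

So $d_j\lesssim E_j^2$. Moreover, $\varepsilon\sqrt{L_j}\lesssim M_j^{-1/2}\lesssim\|R_j\|\le E_j$ and $\varepsilon d_j\sqrt{M_j}\lesssim\eta\sqrt{d_j}$. Hence $\|h_j\|\lesssim E_j$, and $E_j\|h_j\|\lesssim\varepsilon Y/(\tau M_j)+\eta d_j$. It follows that

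$$E_j^2-E_{j+1}^2=(1+O(\eta))d_j+O\big(\varepsilon Y/(\tau M_j)\big).$$

Summing from $j$ to $k-1$ and using (9), we get $M_jE_j^2=(1+O(\eta))M_j\Lambda_j+O(\eta\kappa Y)$. Therefore

$$M_j\Lambda_j\lesssim Z,\qquad M_jE_j^2=M_j\Lambda_j+O(\eta Z),\qquad \sum_{i<k}d_iM_i\le\sum_{i\le k}m_i\Lambda_i\lesssim\lambda Z .$$

Apply (18) with $e_j=A^\dagger z_j$ and $v_j=A^\dagger h_j$. Then $(Ae_i)^Tz_i=E_i^2$ and $\|e_i\|\lesssim\kappa Y/\sqrt{M_i}$. By (17) and (9),

$$\sum|e_i^T\tilde g_i|\lesssim\eta\kappa Y\lesssim\eta Z,\qquad \sum|v_i^Tq_i|\lesssim\kappa\varepsilon(K/\tau+\lambda Z)\lesssim\eta Z .$$

Comparison with (19) now gives

$$M_jE_j^2=e_j^Tq_j+O(\eta\lambda Z)\lesssim\kappa Y+\delta Z .$$

Maximizing over $j$ shows that $Y\lesssim\kappa$ for small $\delta$. This proves the first two assertions. Finally, summation by parts gives

$$\sum_{j<k}d_jM_j^{3/2}\le\tfrac32\sum_{j<k}m_j\sqrt{M_j}\,\Lambda_j\lesssim\kappa^2\sqrt{M_k}.\qquad\square$$

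### 5.2 Comparison with the shifted solution

The next lemma replaces the usual assumption on the size of the iterates. It is a finite precision relative of Nemirovskii's residual estimates for ill-posed problems [20]. Put

$$\Pi_j=\max_{i\le j}L_iM_i,\qquad U=\|z\|+\varepsilon\lambda^2\|x\| .$$

**Lemma 5.2** *There is an index $J\in\{0,\dots,k+1\}$ such that $L_j\Pi_j\lesssim\|x\|^2$ for $j<J$ and $L_j\lesssim U^2$ for $J\le j\le k$. Moreover,*

$$\sum_{j<\min(J,k)}d_j\sqrt{M_j}\lesssim\lambda\|x\|,\qquad \sum_{j<\min(J,k)}\sqrt{L_j}\lesssim\lambda^2\|x\|.\tag{20}$$

*Proof.* Let $e_j=x-\sum_{i<j}d_iq_i$ and $U_j=\|z\|+\sum_{i<j}\|h_i\|$. By (16), $\|z_j-Ae_j\|\le U_j$. Let $J$ be the first index with $U_J\ge\delta\sqrt{L_J}$, or $k+1$ if there is none. If $J=0$ the lemma is immediate. Otherwise put

$$\rho=\max_{j<J}\|e_j\|,\qquad Y^2=\max_{j<J}L_j\Pi_j .$$

For $i\le j<J$ we have $(Ae_i)^Tz_i=(1+O(\eta))L_i+O(U_j\sqrt{L_i})$. Furthermore,

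$$\sum_{i<j}d_iM_i\le\sum_{i\le j}m_iL_i\lesssim\lambda\Pi_j,\qquad \sum_{i\le j}m_i\sqrt{L_i}\le2\sqrt{\Pi_jM_j}\le\frac{2\Pi_j}{\sqrt{L_j}} .$$

So (17)–(19), with $v_i=0$ and $\Lambda_i=L_i$, give

$$e_j^Tq_j=M_jL_j+O(\Xi_j),\qquad \Xi_j=\Big(\eta\lambda+\frac{U_j}{\sqrt{L_j}}\Big)\Pi_j+\eta\rho\sqrt{M_j}.\tag{21}$$

Since $L_j$ decreases, the maximum defining $Y$ is attained at an index where $\Pi_j=L_jM_j$. Dividing (21) by $\sqrt{M_j}$ at this index gives $Y\lesssim\rho+\delta Y$. Hence $Y\lesssim\rho$.

For $j+1<J$, (21) and (11) also give $e_{j+1}^Tq_j=M_jL_{j+1}+O(\Xi_j)$. Both leading terms are nonnegative, so

$$\|e_{j+1}\|^2-\|e_j\|^2=-d_j(e_j+e_{j+1})^Tq_j\lesssim d_j\Xi_j .$$

We sum this inequality, using (13), $\Pi_j\le Y^2/L_j$, $\sqrt{M_j}\le Y/L_j$ and

$$\sum_{j<J-1}d_jL_j^{-3/2}\le2L_{J-1}^{-1/2}.$$

The result is $\rho^2\le\|x\|^2+O(\delta)(Y^2+\rho Y)$. For small $\delta$ we conclude that $Y\lesssim\rho\lesssim\|x\|$.

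The first bound in (20) follows from $d_j\sqrt{M_j}\le Yd_j/L_j$. For the second, let $i\le j<k$. Since $m_id_i\gtrsim1$,

$$\Pi_j^{-1/2}\lesssim\Big(\frac{m_i}{M_i}\,\frac{d_i}{L_i}\Big)^{1/2}\le\frac{m_i}{M_i}+\frac{d_i}{L_i}.$$

Summing over $i$ gives $\Pi_j^{-1/2}\lesssim\lambda/(j+1)$. Now use $\sqrt{L_j}\le Y\Pi_j^{-1/2}$ and $\ln K\le\lambda$.

Finally, if $J\le k$, then (17) and (20) give $U_J\lesssim U$. For $j\ge J$ we thus have $\sqrt{L_j}\le U_J/\delta\lesssim U$. □

## 6 The solution of the shifted systems

Define

$$\gamma_0=1,\qquad N_j=\sum_{i\le j}m_i\gamma_i,\qquad \gamma_{j+1}=\gamma_j+\sigma d_jN_j,\tag{22}$$

with $N_{-1}=0$. The $\gamma_j$ are nondecreasing, and $M_j\le N_j\le\gamma_jM_j$. Substitution shows that $\ell_j=\gamma_{j+1}/\gamma_j$ and $t_j=\sigma N_j/(m_j\gamma_j)$ satisfy (3) exactly when $\alpha_j,\beta_j$ are replaced by $m_jd_j$ and $m_j/m_{j+1}$.

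### 6.1 The scalar recurrences and the number of iterations

**Lemma 6.1** *We have $\sum_{j<k}|\ln(\ell_j^\sigma/\ell_j)|\lesssim k\varepsilon\lambda$. Moreover, $\gamma_j^\sigma=(1+O(k\varepsilon\lambda))\gamma_j$ for $j\le k$, and $\ln\gamma_j\lesssim\lambda$ for $j<k$.*

*Proof.* The logarithm of $\sigma+\beta t/(1+\alpha t)$ is Lipschitz with constant one in each of $\ln\alpha$, $\ln\beta$ and $\ln t$. Hence $t_j^\sigma=(1+O(k\varepsilon))t_j$ for $j<k$. For $\sigma=0$ both numbers vanish. It follows that

$$|\ln(\ell_j^\sigma/\ell_j)|\lesssim\varepsilon+k\varepsilon(1-1/\ell_j)\le\varepsilon+k\varepsilon\min(1,\ln\ell_j).\tag{23}$$

Thus $|\ln(\gamma_j^\sigma/\gamma_j)|\lesssim k\varepsilon(1+\ln\gamma_j)$. For $j<k$, test (6)(i) gives $\gamma_j^\sigma\lesssim\varepsilon^{-2}$, and since $k\varepsilon\le\eta$ we get $\ln\gamma_j\lesssim\lambda$. Now sum (23), bounding the minimum by one in the last term and by $\ln\ell_j$ in the others. □

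**Lemma 6.2** *We have $k\lesssim\kappa\lambda$.*

*Proof.* Let $k\ge2$, and suppose first that $\sigma\le s^2$. By (12) and Lemma 5.1, $(m_j/M_j)(d_j/\Lambda_j)\gtrsim\kappa^{-2}$ for $j<k$. Also $\Lambda_0\lesssim1$ and $\Lambda_{k-1}\ge d_{k-1}\gtrsim\|r_{k-1}\|^2\gtrsim\varepsilon^4$. Therefore

$$\frac k\kappa\lesssim\sum_{j<k}\Big(\frac{m_j}{M_j}+\frac{d_j}{\Lambda_j}\Big)\lesssim\lambda+\ln\frac{\Lambda_0}{\Lambda_{k-1}}\lesssim\lambda .$$

Now let $\sigma>s^2$, and put $y_j=m_j\gamma_j/N_j=1-N_{j-1}/N_j$. Then $(\ell_j-1)y_j=\sigma m_jd_j\gtrsim\sigma$. Since $\ln\ell_j\gtrsim\min(1,\ell_j-1)$,

$$\ln\ell_j+y_j\gtrsim\min(1,\sqrt\sigma)\gtrsim1/\kappa .$$

The sum of the left-hand side over $j<k-1$ is at most $\ln\gamma_{k-1}+1+\ln(N_{k-1}/N_0)$. By Lemma 6.1 and (13), this is $\lesssim\lambda$. □

The implied constant does not depend on $C_0$. We choose $C_0$ so large that $k<K$. Then the method really stops at step $k$, and it remains to prove (8).

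### 6.2 The rounding errors in the vector updates

Put $G=(A^TA+\sigma I)^{-1}$. We use the elementary relations

$$\|G\|=s_\sigma^{-2},\qquad \kappa^2s_\sigma^2=1+\sigma,\qquad \|GA^T\|\le\min(s_\sigma^{-1},s_\sigma^{-2})\lesssim\frac1{\kappa s_\sigma^2}\le\kappa.\tag{24}$$

**Lemma 6.3** *We have*

$$S:=\sum_{j<k}\frac{d_j\sqrt{M_j}}{\gamma_{j+1}}\lesssim\lambda\|x\|+\frac{\lambda\|z\|}{\kappa s_\sigma^2},\qquad T:=\sum_{j<k}\frac{\|h_j\|}{\gamma_{j+1}}\lesssim\varepsilon\big(\lambda^2\|x\|+\lambda\kappa\|z\|\big).$$

*If $\sigma\le s^2$, both bounds also hold without the denominators $\gamma_{j+1}$.*

*Proof.* The terms of $S$ with $j<J$ are covered by (20). If $\sigma\le1$, the Cauchy–Schwarz inequality bounds the sum of the remaining terms, if there are any, by

$$\sqrt{L_J}\,\Big(\sum_{j<k}d_jM_j/\gamma_{j+1}^2\Big)^{1/2}.$$

For $\sigma\le s^2$ the inner sum is $\lesssim\lambda\kappa^2$ by Lemma 5.1, even without the denominators. For $\sigma>s^2$ it is at most $\sigma^{-1}\sum(\gamma_{j+1}-\gamma_j)/\gamma_{j+1}^2\le1/\sigma\lesssim\kappa^2$.

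If $\sigma>1$, then $k\lesssim\lambda$, and by (22) each remaining term is at most $1/(\sigma\sqrt{M_j})\lesssim\sqrt{L_j}/\sigma$.

In all cases, Lemma 5.2 and (24) show that the terms with $j\ge J$ contribute $\lesssim\lambda U/(\kappa s_\sigma^2)$. Since $\varepsilon\lambda^2\kappa\le1$, this proves the bound on $S$. The bound on $T$ follows from (17) and

$$\sum_{j<k}\sqrt{L_j}\lesssim\lambda^2\|x\|+kU\lesssim\lambda^2\|x\|+\lambda\kappa\|z\|.\qquad\square$$

Denote the expression in parentheses in (8) by $\Gamma=\varepsilon\lambda^3\kappa\|x\|+\tau\zeta/s_\sigma^2$. Since $\|z\|\le\zeta$ and $\varepsilon\lambda^3\le\tau$, Lemmas 6.2 and 6.3 give

$$k\varepsilon\lambda S+\|GA^T\|\,T\lesssim\Gamma.\tag{25}$$

We compare the computed iterate with the vector

$$X=\sum_{j<k}\frac{d_j}{\gamma_j\gamma_{j+1}}Q_j,\qquad Q_j=\sum_{i\le j}m_i\gamma_ir_i .$$

**Lemma 6.4** *We have $\|x_k^\sigma-X\|\lesssim k\varepsilon\lambda S\lesssim\Gamma$.*

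*Proof.* By (16) and (17), $\|\sum_{i\le j}m_ir_i\|\lesssim\sqrt{M_j}$. As $\gamma_j$ is nondecreasing, summation by parts gives $\|Q_j\|\lesssim\gamma_j\sqrt{M_j}$.

Let $\hat Q_j=m_j\gamma_jp_j^\sigma$, so that $\hat Q_0=Q_0$. By (4) and Lemma 6.1, for $j+1<k$,

$$\hat Q_{j+1}=(1+\theta_j)\hat Q_j+m_{j+1}\gamma_{j+1}r_{j+1}+O\big(\varepsilon\|\hat Q_j\|+\varepsilon\gamma_{j+1}\sqrt{m_{j+1}}\big),$$

where $\sum|\theta_j|\lesssim k\varepsilon\lambda\le\delta$. Since $\gamma_j\sqrt{M_j}$ increases, the discrete Gronwall inequality gives $\|\hat Q_j-Q_j\|\lesssim k\varepsilon\lambda\,\gamma_j\sqrt{M_j}$.

The increment of $x_j^\sigma$ in (4) is $(1+O(k\varepsilon\lambda))\,d_j\hat Q_j/(\gamma_j\gamma_{j+1})$. So the increments have total norm $O(S)$, and they differ from the terms of $X$ by $O(k\varepsilon\lambda S)$ in total. Adding them causes a further error $O(k\varepsilon S)$. □

### 6.3 The attainable accuracy

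We now express $X$ as an average of the unshifted iterates. A related description in exact arithmetic, by filters on the Lanczos vectors, is given in [11]. Put

$$F_j=\sum_{j\le i<k}\frac{d_i}{\gamma_i\gamma_{i+1}},\qquad \psi_j=\gamma_jF_j,\qquad w_j=\sigma m_j\psi_j,\qquad W_j=\frac1{\gamma_{j+1}}-\sigma N_jF_{j+1}.$$

From (22) we obtain

$$\psi_j-\psi_{j+1}=d_jW_j,\qquad W_{j-1}-W_j=w_j,\qquad W_{-1}=1,\qquad W_{k-1}=1/\gamma_k .$$

In particular $0<W_j\le1/\gamma_{j+1}$ and $\sum w_j\le1$. Also $0\le\psi_j\le L_j$ and $\psi_k=0$. Two summations by parts with (16), all sums being over $0\le j<k$, give

$$X=\sum\psi_jm_jr_j=\sum d_jW_jq_j-\sum\psi_jg_j,$$

$$A\sum d_jW_jq_j=b-\sum w_jz_j-\frac{z_k}{\gamma_k}+\sum W_jh_j .$$

Multiply the second relation by $A^T$, and use $A^Tz_j=r_j-f_j^r$ and $\sum w_jr_j=\sigma X$. This yields the counterpart, in our variables, of the main relation of [9, Section 5]:

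$$x-X=GA^TA\sum\psi_jg_j-GA^T\sum W_jh_j-G\sum w_jf_j^r+\frac{GR_k}{\gamma_k}.\tag{26}$$

*Proof of Theorem 3.1.* By Lemmas 4.2, 6.2 and 6.4, it remains to show that each term in (26) has norm $\lesssim\Gamma$.

Since $\psi_j=\sum_{j\le i<k}d_iW_i$ and $M_j$ increases, $\psi_j\sqrt{M_j}\le S$. So the first term is $\lesssim k\varepsilon S$. The second is at most $\|GA^T\|T$. Both are covered by (25).

For the third term, note that $w_j/\Pi_j\le\sigma m_j/M_j$. Lemma 5.2 and the Cauchy–Schwarz inequality give

$$\sum w_j\sqrt{L_j}\lesssim U+\|x\|\Big(\sum w_j/\Pi_j\Big)^{1/2}\lesssim U+\sqrt{\sigma\lambda}\,\|x\| .$$

Multiplied by $\varepsilon/s_\sigma^2$ this is $\lesssim\Gamma$, because $\sqrt\sigma\le s_\sigma$, $1/s_\sigma\le\kappa$ and $\varepsilon\kappa\le1$.

For the last term we use the stopping test. Suppose first that $\|r_k\|\ge\tau\|z_k\|$ and that (6)(i) holds, up to the factor two. Then $\|R_k\|\le2\|r_k\|\lesssim\varepsilon^2\gamma_k$. Since $1=\|b\|\le\|x\|+\|z\|$, the term is $\lesssim\varepsilon^2(\|x\|+\|z\|)/s_\sigma^2\lesssim\Gamma$.

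In every other case, either the definition of $m_k$ or test (6)(ii) gives

$$M_k^{-1/2}\lesssim\tau\sqrt{L_k}.\tag{27}$$

By (16) and (22), the vectors $\Delta_j=\gamma_jq_j-N_jR_j$ satisfy $\Delta_0=\tilde g_0$ and

$$\Delta_{j+1}-\Delta_j=d_jN_j(A^TA+\sigma I)q_j-N_jA^Th_j+\gamma_{j+1}\tilde g_{j+1}.$$

Summing and multiplying by $G$, we find

$$N_kGR_k=G\Big(\gamma_kq_k-\sum_{j\le k}\gamma_j\tilde g_j\Big)-\sum_{j<k}d_jN_jq_j+GA^T\sum_{j<k}N_jh_j .$$

The first term on the right has norm $\lesssim\gamma_k\sqrt{M_k}/s_\sigma^2$ by (17). The second obeys the same bound. For $\sigma>s^2$ this follows from $\sum d_jN_j\le\gamma_k/\sigma$. For $\sigma\le s^2$ it follows from $N_j\le\gamma_kM_j$ and Lemma 5.1. Dividing by $N_k\gamma_k$ and using $N_k\ge M_k$ and (27), we obtain

$$\frac{\|GR_k\|}{\gamma_k}\lesssim\frac{\tau\sqrt{L_k}}{s_\sigma^2}+\|GA^T\|\,T .$$

Since $\tau/s_\sigma^2\le\tau\kappa^2\le\kappa$, it now suffices to prove that

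$$\sqrt{L_k}\lesssim\zeta+\varepsilon\lambda^2\|x\|.\tag{28}$$

If $\sigma>s^2$, then Lemma 5.2 and (27) give $\sqrt{L_k}\lesssim U+\tau\|x\|$. Since $\tau\le1/\kappa\le s_\sigma\lesssim\sqrt\sigma$, this implies (28).

If $\sigma\le s^2$, then Lemma 5.1 and (27) give $\|Pz_k\|\lesssim\kappa\tau\|z_k\|$, which is at most $\|z_k\|/2$ for large $C_1$. By (16), $(I-P)z_k=(I-P)(z+\sum h_j)$. Hence $\|z_k\|\le2\|z\|+2\sum\|h_j\|$, and (28) follows from the last assertion of Lemma 6.3. □

*Proof of Corollary 3.3.* We have $\kappa_\sigma\le\kappa_0$ and $\zeta_\sigma\le\|b\|$. By (24), also $\kappa_\sigma\|x^\sigma\|\lesssim\|A\|\|b\|/s_\sigma^2$. So the error for the shift $\sigma_i$ is $\lesssim\tau\|A\|\|b\|/(s^2+\sigma_i)$. It remains to note that $\sum\omega_ix^{\sigma_i}=f(A)b$ and $\sum\omega_i/(s^2+\sigma_i)=f(s)/s\le2/s$. □

## 7 Two examples

In this section $\sigma=0$, and the normalization $\|A\|=\|b\|=1$ is dropped.

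### 7.1 Stagnation of CGLS

We construct a problem whose spectral measure has a gap at zero but is close to the Chebyshev measure, which has none. Rounding errors then hide the gap from the method.

*Proof of Theorem 3.2.* Let $N>K$ be a multiple of $n$. Put $\theta=\pi/n$ and $a(\vartheta)=2\sin(\vartheta/2)$. Give each of the nodes $\vartheta_i=(i-\frac12)\pi/N$, $1\le i\le N$, the weight $1/N$. Remove the nodes outside $[\theta,\pi-\theta]$, which leaves $N'=N(1-2/n)$ of them. Add the weight $1/(2n)$ at each of $\theta$, $2\theta$, $\pi-2\theta$ and $\pi-\theta$.

The result is a probability measure $\mu$ that is symmetric about $\pi/2$. For the original measure, the cosine moments of orders $1,\dots,2N-1$ vanish. So the moments $\hat\mu_l=\int\cos(l\vartheta)\,d\mu$ satisfy

$$\hat\mu_{2j+1}=0\quad(j\ge0),\qquad |\hat\mu_{2j}|\le4/n\quad(1\le j<N).\tag{29}$$

*The problem.* Let $\Omega$ be an orthogonal matrix of order six with first column $6^{-1/2}(1,\dots,1)^T$. Let $A_0$ be block diagonal, with one block

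$$\Omega\,\operatorname{diag}\big(18,\ a(\vartheta_i),\ a(\theta),\ a(2\theta),\ a(\pi-2\theta),\ a(\pi-\theta)\big)\,\Omega^T$$

for each remaining node. Every entry of a block is at least $18/6-2=1$. Define $b_0$ by requiring that, in each block, $A_0b_0$ has the coordinates

$$\big(0,\ N^{-1/2},\ (2nN')^{-1/2},\dots,(2nN')^{-1/2}\big)$$

with respect to the columns of $\Omega$. Each block of $A_0b_0$ then has norm $1/\sqrt{N'}$. Let $w$ have norm $\omega/\sqrt{N'}$ in each block, and set

$$A=\frac1{\sqrt2}\begin{bmatrix}A_0\\A_0\end{bmatrix},\qquad b=\frac1{\sqrt2}\begin{bmatrix}b_0+w\\b_0-w\end{bmatrix}.$$

Then $\|A\|=18$, $\kappa_0=18/a(\theta)\asymp n$ and $\zeta_0=\omega$. The spectral measure of $R_0=A^Tb=A_0b_0$ is $\mu$, where $\vartheta$ corresponds to the eigenvalue $a(\vartheta)^2$ of $A^TA$. Hence $\|x^0\|^2=\int a^{-4}\,d\mu\asymp n^3$. Below, a function of $\vartheta$ acts on $R_0$ by multiplying its spectral components.

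*The execution.* All operations are exact, except for the multiplications in $A^Tz_j$ for $1\le j\le K$. We claim that their errors can be chosen so that

$$R_j=A^Tz_j=\cos(j\vartheta)R_0,\qquad r_j=R_j/(1+\hat\mu_{2j}).\tag{30}$$

Suppose that this holds at the steps $1,\dots,j$, where $j\ge0$. For $1\le i\le j$ we have $\|R_i\|^2=(1+\hat\mu_{2i})/2$, and so $\iota(r_i)=2R_i$. Also $\iota(r_0)=R_0$. By (10) and (29),

$$q_j=\Big(1+2\sum_{i=1}^j\cos i\vartheta\Big)R_0=\frac{\sin((j+\frac12)\vartheta)}{\sin(\vartheta/2)}R_0,\qquad \|Aq_j\|^2=2(1-\hat\mu_{2j+1})=2 .$$

Therefore $R_{j+1}=R_j-\frac12A^TAq_j=\cos((j+1)\vartheta)R_0$.

It remains to show that, when the first relation in (30) holds, the errors needed for the second are admissible. By (29), each entry of $r_j-R_j$ has modulus at most $8/(n\sqrt{N'})$. On the other hand, $z_j=2^{-1/2}[y_j+w;\ y_j-w]$ with $y_j=A_0^{-1}R_j$. For every $t$ we have

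$$\max(|\cos t|,|\cos2t|)\ge1/2.\tag{31}$$

The components at $\theta$ and $2\theta$ thus show that each block of $y_j$ has norm at least

$$\frac12\cdot\frac1{2\theta}\cdot\frac1{\sqrt{2nN'}}\ge\frac{\sqrt n}{18\sqrt{N'}} .$$

An entry of $A^Tz_j$ is a sum of twelve products. Their moduli add up to at least

$$\sum_{l\text{ in the block}}\max(|(y_j)_l|,|w_l|)\ge\frac{\max(\sqrt n/18,\ \omega)}{\sqrt{N'}} .$$

Relative errors of at most $u$ in these products can produce any total error up to $u$ times this number. By hypothesis, that includes the required error. This proves (30). Since $A$ is nonnegative, also $\|r_j-R_j\|\le u\|A\|\|z_j\|$.

*The error.* The updates are exact, so $z_j=b-Ax_j^0$ and $x^0-x_j^0=(A^TA)^{-1}R_j$. By (31),

$$\|x^0-x_j^0\|^2=\int\frac{\cos^2(j\vartheta)}{a(\vartheta)^4}\,d\mu\ge\frac1{2n}\cdot\frac14\cdot\frac1{(2\theta)^4}\gtrsim n^3.\qquad\square$$

### 7.2 A comparison with bidiagonalization

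Golub–Kahan bidiagonalization is suggested in [9] as another choice for the Lanczos part. For consistent systems, it does not have the accuracy that Theorem 3.1(a) guarantees for the CGLS recurrences.

**Proposition 7.1** *Let $n\ge2$ and $\varepsilon n^{3/2}\le1$. There is a square system with $\kappa_0\asymp n$, and an execution of LSQR [22] in the normwise model, in which every iterate has relative error $\gtrsim\varepsilon\kappa_0^{3/2}$.*

*Proof.* Here $e_j$ denotes a standard basis vector. Let $B$ be the matrix of order $n$ with ones on the diagonal and the subdiagonal, and let $y=B^{-1}e_1=(1,-1,1,\dots)^T$. Take

$$A=\begin{bmatrix}B&0\\ \varepsilon y^T&1/n\end{bmatrix},\qquad b=e_1,\qquad x^0=\begin{bmatrix}y\\-\varepsilon n^2\end{bmatrix}.$$

We have $1\le\|A\|\le4$. Since $\|B^{-1}\|\le n$ and $\varepsilon n\|y^TB^{-1}\|\le n$, also $n\le\|A^{-1}\|\le3n$.

Replacing the last entry of $Ae_j$ by zero, for $j\le n$, is an error of norm $\varepsilon$. Let these be the only errors. Then both sequences of bidiagonalization vectors are $e_1,\dots,e_n$, after which the process terminates. Every iterate has last entry zero. Its error is therefore at least $\varepsilon n^2$, whereas $\|x^0\|\le\sqrt{2n}$. □

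## 8 Summary and outlook

We have proved termination and forward error bounds for CGLS and multishift CGLS with the stopping test (6). The bounds do not involve the number of iterations, and the hypotheses involve only the precision, the tolerance and the condition number of the shifted problem. The decisive quantity is the drift of two conserved polynomials. For unbiased errors it stays small when $\varepsilon\kappa_\sigma\lambda^3$ is small, and the error is then within $O(\lambda^3)$ of Wedin's bound. Arbitrary errors can accumulate faster, by a factor $\sqrt{\kappa_\sigma}$. Theorem 3.2 shows that, in the standard model, this loss belongs to the method and not to the analysis.

Some limits should be kept in mind. The lower bounds concern the error models, and we do not know whether rounding to nearest can realize them. The upper bounds are forward error bounds, measured against normwise perturbations of the damped problem, and they do not assert backward stability. We have not tried to minimize the power of $\lambda$.

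It would be interesting to know whether some other short recurrence, equivalent to CGLS in exact arithmetic and of the same cost, reaches the threshold $\varepsilon\kappa\approx1$ for arbitrary rounding errors.
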